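# GENERAL LINEAR PROCESSES: UNIFORM MARGINALS AND THE LINEARITY OF THE REDUCED PROCESS

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Let $(X_i)$ be a real two-sided linear process with i.i.d. errors and continuous marginal distribution function $F$. Chanda and Ruymgaart (1987) remark in passing that linearity is lost on passing to the uniform variables $F(X_i)$. We determine all exceptions, without conditions on moments, on the decay of the coefficients, or on invertibility. First we list all real linear processes with uniform marginals. Then we give a necessary and sufficient condition, in terms of the coefficients and the quantiles of the errors, for $(F(X_i))$ to be linear. For dependent $X_i$ this condition confines the errors to a compact set of dimension at most $1/2$, and $X_0$ must be singular or uniformly distributed on its support. As a by-product, the autocorrelations of a real linear process with uniform marginals are at most $5/8$ in modulus, and this bound is attained.

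*AMS 2020 subject classification:* primary 60G10, secondary 62M10, 60E05.

*Key words and phrases:* linear processes, probability integral transformation, uniform marginals, factorization of distributions, ranks.

## 1. INTRODUCTION, NOTATION, ASSUMPTIONS

The study of empirical processes and ranks usually begins by replacing the observations $X_i$ with the uniform variables $\xi_i=F(X_i)$. This reduction preserves independence, the Markov property and mixing conditions. Linearity is a different matter. When Chanda and Ruymgaart (1987) transfer their fluctuation inequality to the reduced empirical process, just before their Corollary 2.1, they point out that the $\xi_i$ are no longer linear. Yet the example that motivates their paper, the non-mixing binary autoregression in Rosenblatt (1980), has uniform marginals, so that there $\xi_i=X_i$. It is natural to ask exactly which linear processes remain linear after reduction.

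One must first know which linear processes have uniform marginals. The familiar ones are the AR(1)-processes with parameter $\pm1/q$, for an integer $q\ge2$; see Chernick (1981), Chernick and Davis (1982) and Lawrance (1992). Lewis (1967) found all decompositions of a uniform variable into two independent summands. We combine his theorem with an arithmetical argument to obtain the complete list (Section 2).

One must then find all linear processes that are increasing functions of a process on this list. For the identity function this is the uniqueness problem for non-Gaussian linear processes, treated by Cheng (1992) under finite variance and an a.e. positive spectral density. Unknown increasing functions arise in the blind inversion of Wiener systems (Taleb, Solé-Casals and Jutten (2001)). The related identifiability theorems of Taleb and Jutten (1999) and Achard and Jutten (2005) concern finitely many independent sources with regular densities. Here the filters may be infinite, the errors on the list are all singular, and identifiability in fact fails. We describe the failure completely by following the carries that a change of one error produces in the digits of the $\xi_i$ (Section 3). Examples, including uniform autoregressions of higher order, conclude the paper (Section 4).

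We work in dimension one throughout. A process is called *linear* if it has the same law as

$$X_i=c+\sum_{k\in\mathbb Z}a_kZ_{i-k},\qquad i\in\mathbb Z,\tag{1.1}$$

where $c$ and the $a_k$ are real numbers, the *errors* $Z_j$ are i.i.d., and the sums over $|k|\le m$ converge in probability as $m\to\infty$. The law of the errors is denoted by $\mu$.

**ASSUMPTION 1.1.** *The process $X$ is given by (1.1), and the distribution function $F$ of $X_0$ is continuous.*

The errors are then non-degenerate, so that $a_k\to0$ as $|k|\to\infty$. We call $\xi=(F(X_i))_{i\in\mathbb Z}$ the *reduced process*.

Write $\mathbb N_0=\{0,1,\dots\}$. A *scheme* $(q,S,T)$ consists of an integer $q\ge2$ and sets $S,T\subset\mathbb N_0$ such that

$$1\in T,\qquad\text{each } r\in\mathbb N_0 \text{ equals } s+t \text{ for exactly one } (s,t)\in S\times T.\tag{1.2}$$

In particular $S\cap T=\{0\}$, and $S$ does not contain two consecutive integers.

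These pairs $(S,T)$ are known explicitly. A *chain* is a finite or infinite sequence of integers $1=Q_0<Q_1<\dots$, each dividing the next. Given a chain, each $r\in\mathbb N_0$ has a unique expansion $\sum_j c_jQ_j$ with integers $0\le c_j<Q_{j+1}/Q_j$, the upper bound being dropped if $Q_j$ is the last term. By de Bruijn (1956), (1.2) holds if and only if, for some chain, $T$ consists of the numbers that use only even places $j$ and $S$ of those that use only odd places. It follows that

$$s\in S,\quad t,t'\in T,\quad t<s<t'\quad\Longrightarrow\quad s+t<t'.\tag{1.3}$$

Indeed, if $j$ is the highest place used by $s$, then $s+t<Q_{j+1}\le t'$.

It is convenient to centre the digits in base $q$. Let

$$\mathcal D=\{0,1,\dots,q-1\}-\tfrac12(q-1).$$

All but countably many $x\in(0,1)$ have a unique expansion $x=\frac12+\sum_{r\ge0}q^{-r-1}d_r(x)$ with $d_r(x)\in\mathcal D$.

Given a scheme, choose any distinct integers $\kappa(t)$ and any signs $\sigma_t=\pm1$, for $t\in T$. Let $D_{s,j}$ $(s\in S,\ j\in\mathbb Z)$ be independent and uniform on $\mathcal D$. The linear process

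$$Y_i=\frac12+\sum_{t\in T}\sigma_t\,q^{-t-1}W_{i-\kappa(t)},\qquad W_j=\sum_{s\in S}q^{-s}D_{s,j},\tag{1.4}$$

will be called a *digit process*. By (1.2) we have a.s.

$$d_{s+t}(Y_i)=\sigma_tD_{s,\,i-\kappa(t)},\qquad s\in S,\ t\in T.\tag{1.5}$$

Thus the digits of $Y_i$ are independent and uniform, and $Y_i$ is uniform on $(0,1)$. Rosenblatt's example is the case $q=2$, $S=\{0\}$, $\kappa(t)=t$, $\sigma_t=1$.

Lebesgue measure is written $|\cdot|$.

## 2. LINEAR PROCESSES WITH UNIFORM MARGINALS

Let $(P_j)$ be a chain. Let $V_0,V_1,\dots$ be independent, with $V_j$ uniform on the multiples of $1/P_{j+1}$ in $[0,1/P_j)$, or uniform on the whole of $[0,1/P_j)$ if $P_j$ is the last term. We use the following theorem of Lewis (1967); see also Tortrat (1969) and Gabardo and Lai (2014).

*If the sum of two independent non-degenerate random variables is uniform on an interval of length one, then for some chain with at least two terms they are distributed, up to order and additive constants, as*

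$$V_0+V_2+V_4+\dots\qquad\text{and}\qquad V_1+V_3+V_5+\dots.\tag{2.1}$$

**THEOREM 2.1.** *A linear process with at least two non-zero coefficients has uniform $(0,1)$ marginals if and only if, after an affine change of its errors, it has the coefficients, the error law and the constant term of a digit process.*

**PROOF.** Sufficiency was noted after (1.5). Conversely, let $c+\sum_k b_kW_{-k}$ be uniform on $(0,1)$. The diameters of the supports of independent summands add up. Hence $W_0$ is bounded and $\sum_k|b_k|<\infty$. Normalize so that $EW_0=0$ and a coefficient of largest modulus equals $1$. The characteristic function $\psi$ of $W_0$ then satisfies

$$\prod_k\psi(b_ku)=\frac{\sin(u/2)}{u/2}.\tag{2.2}$$

The factors are entire, and the product converges absolutely and locally uniformly. The positive zeros of the right side are the points of $2\pi\mathbb N$, and they are simple.

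Let $2\pi\mathcal A$ be the set of positive zeros of $\psi$. Since the real zeros of $\psi$ are symmetric about $0$, (2.2) shows that the sets $\mathcal A/|b_k|$, for $b_k\ne0$, partition $\mathbb N$. As $\max_k|b_k|=1$, we have $1\in\mathcal A\subset\mathbb N$. The numbers $1/|b_k|$ are therefore distinct integers. They form a set $\mathcal B$ containing $1$, and

$$\text{each } n\in\mathbb N \text{ has exactly one factorization } n=\alpha\beta,\quad\alpha\in\mathcal A,\ \beta\in\mathcal B.\tag{2.3}$$

Below, "factorization" always refers to (2.3).

Apply Lewis's theorem to the summand with coefficient $1$ and the sum of all the others. For the resulting chain put

$$v(n)=\max\{j:P_j\text{ divides } n\}.$$

The characteristic function of $V_j$ vanishes at $2\pi n$ if and only if $v(n)=j$. Since $1\in\mathcal A$, the variable $W_0$ corresponds to the first sum in (2.1), and

$$\mathcal A=\{n:v(n)\text{ is even}\}.$$

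Put $q=P_1$. Then $1,\dots,q-1\in\mathcal A$ and $q\notin\mathcal A$. Since $\mathcal A\cap\mathcal B=\{1\}$, the factorization of $q$ must be $1\cdot q$. Thus $q\in\mathcal B$.

We claim that all the $P_j$ and all members of $\mathcal B$ are powers of $q$. Suppose not, and let $n$ be the least exception. Write $n=q^em$, where $m>1$ is not divisible by $q$. The terms of the chain below $n$ are powers of $q$, so that

$$v(q^sm)=v(q^s)\quad\text{for } s<e,\text{ and also for } s=e \text{ if } n \text{ is not in the chain.}\tag{2.4}$$

The members of $\mathcal B$ below $n$ are also powers of $q$, so the factorization of $q^e$ has the form $q^{e-t}\cdot q^t$. Note that $v(q^e)=j-1$ if $n=P_j$. There are three cases.

(a) *The number $n$ is not in the chain.* Then $n\in\mathcal B$. By (2.4), $(q^{e-t}m)\cdot q^t$ is a factorization of $n$, and it differs from $1\cdot n$.

(b) *We have $n=P_j$ with $j$ even.* Then $n\in\mathcal A$ and $q^e\notin\mathcal A$, so that $t>0$. By (2.4), $(q^{e-t}m)\cdot q^t$ is a factorization of $n$, and it differs from $n\cdot1$.

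(c) *We have $n=P_j$ with $j$ odd.* Then $n\notin\mathcal A$ and $q^e\in\mathcal A$. If the second factor of $n$ were smaller than $n$, it would be $q^{t'}$ with $0<t'\le e$. By (2.4), $q^{e-t'}\cdot q^{t'}$ would then be a second factorization of $q^e$. Hence $n\in\mathcal B$. Next, $P_{j-1}\cdot q$ is a factorization, so that $qP_{j-1}\notin\mathcal A$. This forces $v(qP_{j-1})\ge j$, that is, $qP_{j-1}=\alpha n$ for an integer $\alpha$. Since $\alpha<q$ we have $\alpha\in\mathcal A$, and so $qP_{j-1}$ has two factorizations.

Each case contradicts (2.3), which proves the claim.

Now put $S=\{s:q^s\in\mathcal A\}$ and $T=\{t:q^t\in\mathcal B\}$. By (2.3), $(q,S,T)$ is a scheme. The moduli of the non-zero coefficients are the numbers $q^{-t}$, $t\in T$, each occurring once. After centring, $V_j$ is distributed as a sum of independent uniform digits with weights $q^{-s-1}$, where $s$ runs over the solutions of $v(q^s)=j$. Hence $qW_0$ has the error law in (1.4). Q.E.D.

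**COROLLARY 2.1.** *The autocorrelations of a linear process with uniform marginals are at most $5/8$ in modulus at every non-zero lag. The bound is attained.*

**PROOF.** Let $x_0\ge x_1\ge\dots$ be the moduli of the non-zero coefficients $b_k$, followed by zeros if there are only finitely many. We may assume that $x_0=|b_0|$. By Theorem 2.1, $x_{m+1}\le x_m/2$.

Fix a lag $j>0$ and order each pair $\{k,k+j\}$ as follows. If $j$ divides $k$, the index nearer to $0$ comes first; otherwise $k$ comes first. Each non-zero index then comes first once and second once, while $0$ comes first twice. The rearrangement inequality gives

$$\sum_k|b_kb_{k+j}|\le x_0x_1+\sum_{m\ge0}x_mx_{m+2}\le\tfrac32x_0x_1+\tfrac12\sum_{m\ge1}x_mx_{m+1}.\tag{2.5}$$

For $0\le y\le x/2$ we have $(x-2y)(5x-2y)\ge0$ and $(x-2y)^2\ge0$, that is,

$$\tfrac32xy\le\tfrac58x^2+\tfrac12y^2,\qquad\tfrac12xy\le\tfrac18x^2+\tfrac12y^2.$$

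Hence (2.5) is at most $\frac58\sum_m x_m^2$. Equality holds at lag one for $q=2$, $S=\{0\}$, all $\sigma_t=1$, and $(\kappa(0),\kappa(1),\dots)=(0,1,-1,2,-2,\dots)$. Q.E.D.

## 3. LINEARITY OF THE REDUCED PROCESS

We say that $\mu$ *fits* the scheme $(q,S,T)$ if one of the following holds:

- $S$ is finite and $\mu$ is uniform on some set of $q^{\#S}$ points;
- $S$ is infinite and $\mu$ is continuous with bounded support.

For each integer $0\le m\le\#S$, such a law splits into $q^m$ consecutive pieces of equal mass. The smallest closed interval carrying such a piece is a *cell of order $m$*. Let $\lambda_m$ be the greatest length of a cell of order $m$. For $m<\#S$, let $\delta_m$ be the least distance between two distinct cells of order $m+1$ within one cell of order $m$. Finally, put

$$\nu(r)=\#\{s\in S:s<r\},\qquad r\in\mathbb Z.\tag{3.1}$$

**THEOREM 3.1.** *Let Assumption 1.1 hold. If the $X_i$ are independent, then $\xi$ is linear. Otherwise $\xi$ is linear if and only if $\mu$ fits a scheme $(q,S,T)$ and the non-zero coefficients can be enumerated as $a_{\kappa(t)}$, $t\in T$, in such a way that*

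$$|a_{\kappa(t)}|\,\delta_{\nu(s)}\ \ge\sum_{t'\in T,\ t'\ne t}|a_{\kappa(t')}|\,\lambda_{\nu(s+t-t')}\qquad\text{for all } s\in S,\ t\in T.\tag{3.2}$$

*In that case $\xi$ is a.s. a digit process (1.4), with $\sigma_t=\operatorname{sgn}a_{\kappa(t)}$ and with $W_j$ an increasing function of $Z_j$ alone.*

We need two lemmas. The first explains condition (3.2).

Suppose that $\mu$ fits a scheme, and let $s\in S$. The cell of order $\nu(s)$ containing $Z_j$ has $q$ subcells of the next order. Label them from left to right by the elements of $\mathcal D$, and let $D_{s,j}$ be the label of the one containing $Z_j$. These *cell digits* are a.s. well defined, independent and uniform on $\mathcal D$.

**LEMMA 3.1.** *Let Assumption 1.1 hold, let $\mu$ fit $(q,S,T)$, and let the non-zero coefficients be $a_{\kappa(t)}$, $t\in T$. Define $Y$ by (1.4), using the cell digits and $\sigma_t=\operatorname{sgn}a_{\kappa(t)}$. Then $\xi=Y$ a.s. if and only if (3.2) holds.*

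**PROOF.** For a word $u\in\mathcal D^r$, condition on the event that the first $r$ digits of $Y_0$ form $u$. The errors remain independent. By (1.5), each $Z_{-\kappa(t)}$ is confined to a cell of order $\nu(r-t)$, whose length we call $\ell_t(u)$. As $u$ varies, every combination of such cells occurs exactly once. The smallest closed interval $I_u$ carrying the conditional law of $X_0$ has length

$$|I_u|=\sum_{t\in T}|a_{\kappa(t)}|\,\ell_t(u)\le\infty.\tag{3.3}$$

Write $r=s+t$. Prescribing one more digit restricts only $Z_{-\kappa(t)}$. For $d,d+1\in\mathcal D$ it follows that

$$\inf I_{(u,d+1)}-\sup I_{(u,d)}=|a_{\kappa(t)}|\,\gamma-\sum_{t'\ne t}|a_{\kappa(t')}|\,\ell_{t'}(u),\tag{3.4}$$

where $\gamma$ is the distance between the two adjacent subcells concerned. Hence (3.2) says exactly that all the differences (3.4) are non-negative.

Equivalently, for an independent copy $(X_0^*,Y_0^*)$ of $(X_0,Y_0)$, the inequality $Y_0^*<Y_0$ a.s. implies $X_0^*\le X_0$. This certainly holds if $Y_0=F(X_0)$. Conversely, if it holds, the events $\{X_0^*<X_0\}$ and $\{Y_0^*<Y_0\}$ agree a.s., since ties have probability zero. Conditioning on $(X_0,Y_0)$ gives $F(X_0)=Y_0$. Q.E.D.

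A bounded function $V$ of the errors is said to *depend on* $Z_j$ if it changes with positive probability when $Z_j$ is replaced by an independent copy $Z_j'$. By martingale convergence, $V$ is a.s. a function of the errors on which it depends. The second lemma is a strict form of the correlation inequalities of Chebyshev and Harris (1960).

**LEMMA 3.2.** *Let $V=\phi(X_i)$ and $\tilde V=\tilde\phi(X_l)$, with $\phi$ and $\tilde\phi$ bounded and non-decreasing.*

*(i) The function $m(z)=E(V\mid Z_j=z)$ is monotone, in the direction given by the sign of $a_{i-j}$. It is $\mu$-a.e. constant if and only if $V$ does not depend on $Z_j$.*

*(ii) If $V$ is independent of a non-degenerate variable $\theta(Z_j)$, with $\theta$ bounded and monotone, then $V$ does not depend on $Z_j$.*

*(iii) Let $N$ be the set of $j$ such that both $V$ and $\tilde V$ depend on $Z_j$. If $N\neq\emptyset$ and $a_{i-j}a_{l-j}$ has the same sign for all $j\in N$, then $\operatorname{Cov}(V,\tilde V)\ne0$.*

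**PROOF.** We have $m(z)=E\phi(a_{i-j}z+R)$, where $R=X_i-a_{i-j}Z_j$ is independent of $Z_j$. Given $Z_j$ and $Z_j'$, the change $V'-V$ cannot take both signs. Therefore $E|V'-V|=E|m(Z_j')-m(Z_j)|$, and (i) follows.

Two bounded non-decreasing functions of one random variable, neither a.s. constant, have strictly positive covariance. Since $\operatorname{Cov}(V,\theta(Z_j))=\operatorname{Cov}(m(Z_j),\theta(Z_j))$, this proves (ii).

For (iii), note that $V$ and $\tilde V$ are conditionally independent given $(Z_j)_{j\in N}$. Reveal these errors one at a time. The covariance is then the sum of the expected products of the corresponding martingale differences. Given the errors already revealed, both differences are centred monotone functions of the next one. Hence every term is zero or has the common sign in (iii). By (i), the first term is not zero. Q.E.D.

**PROOF OF THEOREM 3.1.** The independent case is trivial, and sufficiency follows from Lemma 3.1.

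Suppose that $\xi$ is linear and the $X_i$ are not independent. By Theorem 2.1, $\xi$ has the law of a digit process. We may take $\kappa(0)=0$ and $\sigma_0=1$. Define $D_{s,j}=d_s(\xi_j)$ for $s\in S$. These variables are independent and uniform on $\mathcal D$, and (1.4) and (1.5) hold a.s. with $\xi$ in place of $Y$. So far we know nothing about how they depend on the errors of $X$.

The leading digits $L_i=d_0(\xi_i)$ are i.i.d., each $L_i$ is a non-decreasing function of $X_i$, and

$$d_t(\xi_i)=\sigma_tL_{i-\kappa(t)},\qquad t\in T.\tag{3.5}$$

A prime will denote the value of a variable after $Z_0$ has been replaced by $Z_0'$. Since $X_i=F^{-1}(\xi_i)$ and $X_i'=F^{-1}(\xi_i')$ a.s., we have

$$\operatorname{sgn}(\xi_i'-\xi_i)=\operatorname{sgn}\big(a_i(Z_0'-Z_0)\big)\quad\text{a.s.}\tag{3.6}$$

*Step 1: the errors are bounded.* Suppose that they are unbounded above; the other case is symmetric. Condition on $Z_0>M$ and let $M\to\infty$. If $a_i=0$, the law of $\xi_i$ is unaffected. If $a_i\ne0$, then $\xi_i$ tends in probability to $1$ or $0$, so each of its digits tends to $\frac12(q-1)\operatorname{sgn}a_i$. By (3.5) with $t=1$,

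$$a_i\ne0\quad\Longrightarrow\quad\operatorname{sgn}a_{i-\kappa(1)}=\sigma_1\operatorname{sgn}a_i.$$

Fix $i$ with $a_i\ne0$. Both $L_i$ and $L_{i-\kappa(1)}$ depend on $Z_0$, because the conditioning changes their laws. For every error on which both depend, the product of the two coefficients has sign $\sigma_1$. By Lemma 3.2(iii) these two leading digits are correlated, a contradiction.

*Step 2: each leading digit is a function of a single error.* Put

$$\Delta_i=L_i'-L_i,\qquad J=\{i:P(\Delta_i\ne0)>0\}.$$

By stationarity, $L_i$ depends precisely on the $Z_j$ with $j\in i-J$. Thus $J\ne\emptyset$, and we must show that $J$ is a single point.

If $J$ is finite and $\min J<\max J$, then $Z_0$ is the only error on which both $L_{\min J}$ and $L_{\max J}$ depend. Lemma 3.2(iii) again contradicts independence. It remains to exclude an infinite $J$.

The errors are bounded, $a_i\to0$, and $F$ is uniformly continuous. So for each $m\ge1$ there is a number $N_m$ such that $|\xi_i'-\xi_i|<q^{-m-1}$ a.s. for $|i|\ge N_m$. If two numbers this close have different leading digits, they lie on opposite sides of a multiple of $1/q$. The digits $1,\dots,m$ of the smaller are then maximal, and those of the larger are minimal. Consequently, for $|i|\ge N_m$ we have a.s. on $\{\Delta_i\ne0\}$

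$$|\Delta_i|=1,\qquad d_r(\xi_i')-d_r(\xi_i)=-(q-1)\Delta_i\quad(1\le r\le m).\tag{3.7}$$

By (3.5), it follows that for $0<t\in T$ and $|i|\ge N_t$,

$$\Delta_i\ne0\quad\Longrightarrow\quad\Delta_{i-\kappa(t)}=-\sigma_t(q-1)\Delta_i\quad\text{a.s.}\tag{3.8}$$

Suppose that $J$ is infinite. Take $i\in J$ with $|i|$ large and work on $\{\Delta_i\ne0\}$. By (3.8), $|\Delta_{i-\kappa(1)}|=q-1$. Applying (3.7) at $i-\kappa(1)$ gives $q=2$.

If $S$ contained some $s>0$, then (1.5) would give

$$d_{s+1}(\xi_i)=\sigma_1d_s(\xi_{i-\kappa(1)}).$$

For $|i|$ large enough, (3.7) and (3.8) show that the left side changes by $-\Delta_i$ and the right side by $-\sigma_1\Delta_{i-\kappa(1)}=\Delta_i$. This is impossible. Hence $S=\{0\}$, and

$$\xi_i=\tfrac12+\sum_{t\ge0}\sigma_t2^{-t-1}L_{i-\kappa(t)},\qquad L_i=\pm\tfrac12.\tag{3.9}$$

In particular $L_i=-\Delta_i/2$ whenever $\Delta_i\ne0$.

By reversing time if necessary, we may assume that $J$ is unbounded above. Let $i\in J$ and $t\ge1$. The progression $i-n\kappa(t)$, $n\ge0$, cannot stay outside $(-N_t,N_t)$. If it did, (3.8) would give, with positive probability,

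$$L_{i-n\kappa(t)}=(-\sigma_t)^nL_i\quad\text{for all } n\ge0,$$

which is impossible for non-degenerate i.i.d. variables. Taking $i$ large, we conclude that $\kappa(t)>0$ for all $t\ge1$. Taking $t=1$, we then conclude that $J$ is bounded below.

Let $i=\min J$. In (3.9) only the term $t=0$ depends on $Z_0$, so $\xi_i'-\xi_i=\Delta_i/2$. By (3.6),

$$L_i\,1\{Z_0'\ne Z_0\}=-\tfrac12\operatorname{sgn}\big(a_i(Z_0'-Z_0)\big)\quad\text{a.s.}$$

Integrate over $Z_0'$. Since $\mu$ is non-degenerate, $L_i$ is a function of $Z_0$ alone. Thus $J=\{i\}$, contrary to the supposition that $J$ is infinite.

This completes Step 2. After shifting the numbering of the errors we may write $L_j=\theta(Z_j)$. By Lemma 3.2(i), $\theta$ can be taken monotone.

*Step 3: each $D_{s,j}$ is a function of $Z_j$.* Put

$$K_r=\{\kappa(t):t\in T,\ t\le r\}.$$

The variable $\lfloor q^{r+1}\xi_0\rfloor$ is a non-decreasing function of $X_0$ and encodes the digits $d_0(\xi_0),\dots,d_r(\xi_0)$. By (1.5) it is independent of $L_{-k}=\theta(Z_{-k})$ whenever $k\notin K_r$. Lemma 3.2(ii) therefore gives

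$$d_r(\xi_0)\text{ depends on } Z_{-k}\quad\Longrightarrow\quad k\in K_r.\tag{3.10}$$

Let $0<s\in S$, and suppose that $D_{s,0}$ depends on $Z_{-k}$. For each $t\in T$ with $t<s$, the digit $d_{s+t}(\xi_0)=\sigma_tD_{s,-\kappa(t)}$ then depends on $Z_{-k-\kappa(t)}$. By (3.10) and (1.3),

$$k+\kappa(t)\in K_{s+t}=K_s.$$

Since $s\notin T$, this means that $k+K_s\subset K_s$. But $K_s$ is finite and non-empty, so $k=0$.

*Step 4: identification of the coefficients and the digits.* By Steps 2 and 3, $W_j=w(Z_j)$ for a measurable function $w$. Let $b_k$ denote the coefficients in (1.4). Then

$$\xi_k'-\xi_k=b_k\big(w(Z_0')-w(Z_0)\big),\qquad k\in\mathbb Z.\tag{3.11}$$

Comparison with (3.6) shows that $a_k\ne0$ if and only if $b_k\ne0$. If $a_0<0$, change the signs of all the $D_{s,j}$ and all the $\sigma_t$, which leaves (1.4) intact. The same comparison then gives

$$\operatorname{sgn}\big(w(Z_0')-w(Z_0)\big)=\operatorname{sgn}(Z_0'-Z_0)\ \text{ a.s.},\qquad\sigma_t=\operatorname{sgn}a_{\kappa(t)}.$$

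So the bounded variable $Z_0$ is ordered as $W_0$ is, namely by the lexicographic order of $(D_{s,0})_{s\in S}$, and it has the same ties. Hence $\mu$ fits the scheme and the $D_{s,j}$ are its cell digits. Lemma 3.1 now yields (3.2). Q.E.D.

The proof also shows that the list in Theorem 2.1 has only the obvious repetitions.

**COROLLARY 3.1.** *The law of a digit process determines its scheme, its positions $\kappa(t)$ up to a common shift, and its signs $\sigma_t$ up to a common factor $-1$.*

**PROOF.** Let $X$ be a digit process, so that $\xi=X$, and run the preceding proof with any other digit process of the same law. The left side of (3.11) equals $a_k(Z_0'-Z_0)$, so the two filters are proportional after a shift. The ratio of the two largest moduli is $q$. The moduli then determine $T$, and $T$ determines $S$ through (1.2). Q.E.D.

Condition (3.2) leaves much freedom in the choice of coefficients and errors. It leaves very little in the shape of the marginal density.

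**THEOREM 3.2.** *Let Assumption 1.1 hold. Suppose that $\xi$ is linear and that the $X_i$ are not independent. Then the support of $\mu$ is compact and has Hausdorff dimension at most $1/2$. The support $C$ of $X_0$ is compact, and*

$$|C\cap(-\infty,x]|=|C|\,F(x),\qquad x\in\mathbb R.\tag{3.12}$$

*Thus either $|C|=0$, or $X_0$ is uniformly distributed on $C$.*

**PROOF.** We use Theorem 3.1 and the notation of Lemma 3.1. Condition (3.2) with $s=t=0$ gives $\sum_k|a_k|<\infty$. For each $r$, the intervals $I_u$, $u\in\mathcal D^r$, are therefore compact, and they do not overlap. Their total length $M_r$ decreases to a limit $M\ge0$.

Let $\bar\lambda_m$ be the average length of the cells of order $m$. For $r=s+t$ put

$$\Lambda_r=\sum_{t'\in T}|a_{\kappa(t')}|\,\lambda_{\nu(r-t')},\qquad\eta_r=\sum_{t'\ne t}|a_{\kappa(t')}|\big(\lambda_{\nu(r-t')}-\bar\lambda_{\nu(r-t')}\big).$$

The difference $M_r-M_{r+1}$ is the sum of the gaps (3.4) over all $u$ and $d$. By (3.2) it is at least $(q-1)q^r\eta_r$. Hence $q^r\eta_r\to0$.

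For $r\ge1$, the term $t'=t$ omitted from $\eta_r$ occurs in $\eta_{r-1}$. Indeed $s-1\notin S$, so $t$ is not the index omitted there, and $\nu(s-1)=\nu(s)$. By (3.3), $|I_u|\le\Lambda_r$ and

$$\sum_{u\in\mathcal D^r}(\Lambda_r-|I_u|)\le q^r(\eta_r+\eta_{r-1})\to0.\tag{3.13}$$

In particular $q^r\Lambda_r\to M$. The endpoints of the $I_u$ belong to $C$ and their lengths tend to zero, so $C=\bigcap_r\bigcup_{u\in\mathcal D^r}I_u$.

Fix $u\in\mathcal D^r$. Summing over its extensions of length $n$ and using (3.13), we find

$$|C\cap I_u|=\lim_{n\to\infty}q^{n-r}\Lambda_n=Mq^{-r}=M\,P(X_0\in I_u).$$

Thus $M=|C|$, and (3.12) holds at the endpoints of all the $I_u$. At these points $F$ takes a dense set of values in $[0,1]$. By monotonicity, (3.12) holds everywhere.

Finally, $|a_{\kappa(0)}|\lambda_{\nu(r)}\le\Lambda_r=O(q^{-r})$, while $\nu(r)\le(r+1)/2$. So the support of $\mu$ is covered by at most $q^{(r+1)/2}$ intervals of length $O(q^{-r})$, which gives the bound on its dimension. Q.E.D.

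**COROLLARY 3.2.** *Let Assumption 1.1 hold, and suppose that the $X_i$ are not independent. Then $\xi$ is not linear in any of the following cases:*

*(i) the errors are unbounded, or their law has an absolutely continuous component;*

*(ii) $F$ has a density that is continuous on $\mathbb R$;*

*(iii) the support of $X_0$ is an interval and $X_0$ is not uniform.*

## 4. DISCUSSION AND EXAMPLES

By Corollary 3.2, the remark of Chanda and Ruymgaart (1987) is correct for every dependent process covered by their theorems on density and mode estimation. It is also correct for every dependent process with stable errors. Under their basic assumptions alone there are exceptions besides the uniform ones, as the first example shows. None of their results is affected by this.

**TWO-VALUED ERRORS.** A two-point law fits only the scheme $q=2$, $S=\{0\}$, $T=\mathbb N_0$, and only if its two values are equally likely. Let $Z_j=\pm1$. Condition (3.2) becomes

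$$|a_{\kappa(t)}|\ge\sum_{t'>t}|a_{\kappa(t')}|,\qquad t\ge0,\tag{4.1}$$

a condition familiar from the work of Kakeya (1914) on subsums of series. For instance,

$$X_i=2Z_i+\sum_{k\ge1}2^{-k}Z_{i-k}$$

is uniform on $[-3,-1]\cup[1,3]$ and satisfies both assumptions of Chanda and Ruymgaart. Its reduced process is Rosenblatt's autoregression

$$\xi_i=\tfrac12+\sum_{k\ge0}2^{-k-2}Z_{i-k}.$$

The causal filters $a_k=3^{-k}$ and $a_k=2^{-k}+3^{-k}$ have the same reduced process. For the first, $F$ is singular. For the second, all the gaps (3.4) are positive and $M_r\to4$, so $X_0$ is uniform on a nowhere dense set of measure $4$. Both alternatives in Theorem 3.2 therefore occur, and no procedure based on ranks can distinguish these processes.

**MOVING AVERAGES AND MIXING.** Finite sets $T$ give finite moving averages with uniform marginals. The choice $T=\{0,1\}$ forces $S=2\mathbb N_0$. Hence $Z_i+aZ_{i-1}$, with $0<|a|\le1$, is uniform for some error law if and only if $1/|a|$ is an integer $q\ge2$. The errors then have a Cantor-type law.

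If $T$ is infinite, (1.5) shows that the digit $D_{0,0}$ can be read from each of the observations $X_{\kappa(t)}$, $t\in T$, and these lie arbitrarily far apart. So a dependent process that satisfies Assumption 1.1 and has a linear reduced process is either a finite moving average or, like Rosenblatt's example, not strongly mixing.

**AUTOREGRESSIONS OF HIGHER ORDER.** Let $p\ge3$, and take

$$S=\{0,p-1\},\qquad T=\{0,\dots,p-2\}+2(p-1)\mathbb N_0,\qquad\kappa(t)=t,\qquad\sigma_t=1.$$

Since $\sum_{t\in T}x^t=1/\big((1-x)(1+x^{p-1})\big)$, this digit process is a causal AR($p$)-process with uniform marginals and autoregressive polynomial

$$(1-z/q)\big(1+(z/q)^{p-1}\big).\tag{4.2}$$

Order two is exceptional: *no causal AR(2)-process with both parameters $\phi_1,\phi_2$ non-zero has uniform marginals, whatever the law of its errors.*

To see this, suppose that there is one. Its coefficients satisfy $b_{-1}=0$, $b_0=1$ and $b_{k+1}=\phi_1b_k+\phi_2b_{k-1}$. The ratios $b_k/b_{k-1}$ form the orbit of $\infty$ under the bijection $x\mapsto\phi_1+\phi_2/x$ of the projective line. By Theorem 2.1 they lie in $\{0,\infty\}\cup\{\pm q^n:n\in\mathbb Z\}$. If the orbit were infinite, its limit points would form a non-empty invariant subset of $\{0,\infty\}$. This is impossible, since $0\mapsto\infty\mapsto\phi_1$.

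Hence the orbit returns to $\infty$, and $b_k=0$ for some $k>0$. The ratio $\omega$ of the two characteristic roots is then a root of unity other than $1$. So

$$h=-\phi_1^2/\phi_2=2+\omega+\omega^{-1}$$

is an algebraic integer in $(0,4)$. It is rational because the $b_k$ are, so $h\in\{1,2,3\}$. Moreover $b_2/b_1^2=1-1/h$.

- If $h=3$, this ratio is $2/3$, which is not an integer power of $q$.
- If $h=1$, then $b_2=0$ and $b_{k+3}=-\phi_1^3b_k$. Hence $|\phi_1|=1/q$ and $T=\{0,1,3,4,\dots\}$.
- If $h=2$, then $q=2$, $b_3=0$ and $b_{k+4}=-\frac14\phi_1^4b_k$. Since $|\phi_1|$ is a power of $2$, differs from $1$ and is less than $\sqrt2$, the non-zero moduli decrease. Hence $|\phi_1|=\frac12$ and $T=\{0,1,3,6,\dots\}$.

In the last two cases $2\in S$, and $3=2+1=0+3$ contradicts (1.2).
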